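# Universality of matrix-valued optimization with nonnegativity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Matrix-valued optimization models are meant to be cheaper to solve than general problems with the same number of unknowns. We show that, in the worst case, the constraint $X\ge0$ makes two basic models as hard as general sparse problems. For $1\le w\le M$, we construct one incidence matrix $H$ with $n=O(\sqrt{M(w+\log M)})$ columns such that every cone $\{x\ge0: Sx=0\}$ specified by $M$ entries of $w$ bits is linearly isomorphic to a face of $\{X\ge0: HX=0,\ XH^{\mathrm T}=0\}$. This size is optimal up to a constant factor among all polyhedral cones. We also reduce ridge-regularized nonnegative least squares, with $M$ bounded nonzero coefficients and polylogarithmically many in each row and column, to polylogarithmically many matrix-valued problems of order $\tilde O(\sqrt M)$ with the same regularization parameter. Without the constraint, these matrix-valued problems are solved by one eigendecomposition. The results also hold for a single product $AXA^{\mathrm T}$.

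**Key words:** Matrix-valued optimization; Nonnegativity constraints; Linear programming; Universality; Penalty method

## 1 Introduction

### 1.1 Matrix-valued optimization

A problem whose variable is an $n\times n$ matrix can be vectorized into a problem with $n^2$ unknowns. Matrix-valued methods keep the matrix form in order to avoid the cost of this dimension. They have been developed for image restoration (Bouhamidi and Jbilou, 2012; Huang et al., 2021) and for least squares under matrix inequalities (Li et al., 2016). Xia et al. (2023) brought this approach to distributed stochastic optimization. The local objectives in their two examples are $\|H_iX-B_i\|_{\mathrm F}^2$ and $\|XH_i-B_i\|_{\mathrm F}^2$.

Without constraints, the advantage is real. A sum of objectives of these two types leads to a Sylvester equation, which direct methods solve in $O(n^3)$ operations (Bartels and Stewart, 1972; Simoncini, 2016). No such method is available for general equations with three or more terms (Voet, 2023), but the objectives studied here all have two terms.

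### 1.2 Constraints and their cost

Applications impose constraints, most often bounds on the entries of $X$. Xia et al. (2023) handle constraints by penalties, and attribute an additional term in their convergence rate to them. This raises a question that does not depend on any particular algorithm: how much of the advantage of the matrix form survives the constraints?

The natural benchmark is a sparse vector-valued problem with $M\approx n^2$ nonzero coefficients. For linear systems, the best general high-accuracy bounds known to us are of order $M^2$ (Kelner, 2026), and Bafna and Vyas (2021) give conditional evidence that this is optimal. For linear programs, they are of the order of matrix multiplication time (Cohen et al., 2021). An $O(n^3)$ method would therefore be a substantial gain.

### 1.3 Universality

Several special classes of linear programs are known to represent all linear programs. Itai (1978) proved this for two-commodity flow, and Ding et al. (2022a) made the reduction nearly linear. Průša and Werner (2015) gave a linear-time reduction to local marginal polytopes. Kyng and Zhang (2017) and Ding et al. (2022b) obtained analogous results for linear systems, allowing polynomial growth of the condition number. In these reductions, the underlying graph or complex is built from the instance.

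The closest earlier result is that of De Loera and Onn (2006): every rational polytope is a slim three-way transportation polytope. Their constraints can be written as one left and one right multiplication of a nonnegative matrix. However, the order of that matrix is at least linear in the size of the program, so their result leaves room for a large advantage of the matrix form. To exclude this, the order must be about the square root of the size.

Our proof uses known ideas. Reducing linear equations to additions is standard in the works above. Ding et al. (2022b) represent variables by surfaces. Programmable wiring goes back to Beneš (1965) and to the universal circuits of Valiant (1976). The new step is to realize arbitrary local wiring, at constant cost, in a matrix whose rows and columns all obey one fixed system of flow equations.

### 1.4 Goal and contributions

We consider the following deterministic two-agent case of the problem of Xia et al. (2023):

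$$\min\ \|H_1X-B_1\|_{\mathrm F}^2+\|XH_2-B_2\|_{\mathrm F}^2\quad\text{s.t. } X\ge0. \tag{1}$$

We also consider its linear programming counterpart and the model with a single product $AXA^{\mathrm T}$. The contributions are the following.

1. For $w\le M$, one fixed matrix cone with $O(M(w+\log M))$ entries has, as a face, every cone specified by $M$ coefficients of $w$ bits (Theorem 1). No polyhedral cone does this with asymptotically fewer facets (Theorem 2).
2. Linear programming over these matrix cones has the same complexity exponent as general sparse linear programming with coefficients of polylogarithmic length (Corollary 1).
3. For ridge-regularized nonnegative least squares with bounded coefficients, polylogarithmically many in each row and column, the equivalence holds simultaneously in the size and in the strong convexity parameter (Algorithm 1, Theorem 3, and Corollary 2).

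The statements about running time are worst-case reductions, not unconditional lower bounds.

## 2 Preliminaries

### 2.1 Notations

Inequalities between matrices are entrywise. We write $\langle X,Y\rangle=\mathrm{tr}(X^{\mathrm T}Y)$, and $\|\cdot\|_{\mathrm F}$ for the associated norm, also on pairs of matrices. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a linear map. We write $a\lesssim b$ if $a/b$ is at most an absolute constant. The notation $\tilde O$ hides powers of the logarithms of the problem size and of the inverse of the parameter $\mu$ introduced below. We count arithmetic operations, comparisons, and operations on indices. Throughout, $M\ge16$.

The incidence matrix of a digraph has one row for each vertex and one column for each arc, with $+1$ at the head and $-1$ at the tail. Parallel arcs are allowed. A matrix is *supported on* a set $\Omega$ of positions if it vanishes outside $\Omega$.

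### 2.2 Sparse matrices and local systems

**Definition 1** A matrix $S$ has *size $M$* if it is given by a list of at most $M$ entries that contains all nonzero entries and meets every row and column. It has *degree $s$* if each row and column contains at most $s\le M$ listed entries. It is an *$(M,w)$-matrix* if it has size $M$ and its entries are multiples of $2^{-w}$ in $(-1,1)$. We put $\ell=w+\log_2M$ and $\mathcal C(S)=\{x\ge0:Sx=0\}$.

An integer matrix with $w$-bit entries takes this form after division by $2^w$, which does not change $\mathcal C(S)$. Writing down the list takes $O(M\ell)$ bits.

**Definition 2** (Local system) Let $\Gamma$ be a simple graph of maximum degree at most 6. A *site* is an ordered pair of vertices of $\Gamma$. Two sites are adjacent if they agree in one coordinate and are adjacent in the other. A *local system* consists of variables $y_\tau$, each placed at a site, and relations

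$$y_\tau=\sum_{\sigma\in J}y_\sigma,\qquad |J|\le2,\quad \tau\notin J, \tag{2}$$

subject to three conditions:

(1) each site carries at most 16 variables;

(2) each variable occurs in at most three relations;

(3) the variables of a relation lie at one site or at two adjacent sites.

The case $J=\emptyset$ means $y_\tau=0$. We write $Ry$ for the vector of residuals $y_\tau-\sum_{\sigma\in J}y_\sigma$.

**Lemma 1** (Beneš, 1965; Waksman, 1968) Every permutation of $\{0,1\}^a$ is a product $\nu_{2a}\cdots\nu_1$ of permutations such that $\nu_t$ and $\nu_{2a+1-t}$ change only bit $t$, for $1\le t\le a$. The factors can be found in $O(a2^a)$ operations.

## 3 Problem formulation

Given an incidence matrix $H$, define

$$\mathcal D_1X=(HX,\ XH^{\mathrm T}),\qquad \mathcal D_2X=AXA^{\mathrm T},\qquad A=\begin{bmatrix}I&I&-I\\ H&0&0\end{bmatrix}.$$

The symbol $\mathcal D$ stands for either operator, and $n$ is the order of its square argument. The associated *matrix cone* is

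$$\mathcal K=\{X\in\mathbb R^{n\times n}:X\ge0,\ \mathcal DX=0\}.$$

For $\mathcal D_1$, it consists of the matrices whose rows and columns are all nonnegative circulations.

We compare two pairs of problems. The first pair is

$$\min\ c^{\mathrm T}x\quad\text{s.t. } Sx=b,\ x\ge0, \tag{3}$$

$$\min\ \langle B,X\rangle\quad\text{s.t. } X\in\mathcal K,\ \langle W,X\rangle=0,\ X(i_0,j_0)=1, \tag{4}$$

where $W$ is a $0/1$ matrix. The second pair, for $0<\mu\le1$, is

$$\min_{x\ge0}\ f(x)=\tfrac12\|Sx\|^2+\tfrac\mu2\|x\|^2-c^{\mathrm T}x, \tag{5}$$

$$\min_{X\ge0}\ F(X)=\tfrac12\|\mathcal DX\|_{\mathrm F}^2+\tfrac\mu2\|X\|_{\mathrm F}^2-\langle B,X\rangle. \tag{6}$$

For $\mathcal D_1$, problem (6) is problem (1), up to scaling and an additive constant, with $H_1=[H;\sqrt\mu I]$, $B_1=[0;B/\sqrt\mu]$, $H_2=H^{\mathrm T}$, and $B_2=0$.

**Definition 3** (Halving step) A *halving step* for problem (5) or (6) takes a feasible point and returns a feasible point whose optimality gap is at most half as large.

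Both matrix-valued problems become easy when one constraint is removed. If $X\ge0$ is dropped from (6), diagonalize $H^{\mathrm T}H$ or $A^{\mathrm T}A$ as $U\mathrm{diag}(\lambda)U^{\mathrm T}$. The substitution $X=UYU^{\mathrm T}$ separates the entries of $Y$, with weights $\lambda_i+\lambda_j+\mu$ or $\lambda_i\lambda_j+\mu$. One eigendecomposition and four matrix products then solve the problem for any $\mu$.

If $XH^{\mathrm T}=0$ is dropped from (4) with $\mathcal D=\mathcal D_1$, the problem splits into $n$ minimum-cost flow problems. For polynomially bounded integer costs, these take $n^{2+o(1)}$ time in total (Chen et al., 2022).

## 4 Main results

Section 4.1 represents local systems in a matrix cone, and Section 4.2 turns sparse matrices into local systems. Section 4.3 treats cones and linear programs. Section 4.4 treats the strongly convex problems.

### 4.1 Local systems in a matrix cone

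The difficulty is that an equation imposed on one column of $X$ is imposed on every column, and likewise for rows. We represent each variable by a product of two cycles, and use parallel arcs to let neighboring variables interact.

**Lemma 2** For each graph $\Gamma$ as in Definition 2, there is a digraph of bounded degree with $n=\Theta(|V(\Gamma)|)$ arcs whose incidence matrix has the following property. For every local system on $\Gamma$, one can compute in $O(n^2)$ operations a set $\Omega$ and linear maps $\Phi,\pi_0$ such that:

(1) $\Phi y$ is supported on $\Omega$, and each of its entries in $\Omega$ is a coordinate of $y$. The map $\pi_0$ reads distinct entries in $\Omega$, and $\pi_0\Phi y=y$.

(2) $\|\Phi y\|_{\mathrm F}\lesssim\|y\|$ and $\|\mathcal D_1\Phi y\|_{\mathrm F}\le\sqrt8\,\|Ry\|$.

(3) If $X$ is supported on $\Omega$, then $\|R\pi_0X\|\lesssim\|\mathcal D_1X\|_{\mathrm F}$. If also $\mathcal D_1X=0$, then $X=\Phi\pi_0X$.

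**Proof** *The digraph.* For each edge of $\Gamma$, create a *shared* arc with two new endpoints. For each vertex $v$ of $\Gamma$, complete the shared arcs of its edges to a simple directed cycle $C_v$ of length 12, using new arcs and vertices. Mark one of these new arcs and call it $o_v$.

Call two vertices of $\Gamma$ *close* if they are equal or adjacent. The cycles $C_u$ and $C_v$ have a common vertex only if $u$ and $v$ are close. The arcs created so far are the *base arcs*. Replace each of them by $784=49\cdot16$ parallel copies, one of each color. The resulting digraph depends only on $\Gamma$.

*Colors and pairs.* Color the variables so that distinct variables at $(u,v)$ and $(u',v')$ have different colors whenever $u,u'$ are close and $v,v'$ are close. Each variable conflicts with at most 783 others, so a greedy coloring works. For $\tau$ at $(u,v)$, let $T_\tau=C_u\times C_v$, a set of 144 pairs of base arcs.

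Assign to each relation a pair of unmarked base arcs that lies in $T_\tau$ for all its variables $\tau$. There are at least 11 candidates. For example, if the sites are $(u,v)$ and $(u,v')$, combine any unmarked arc of $C_u$ with the shared arc of $vv'$. A relation has a variable in common with at most six others. Hence the pairs can be chosen greedily so that relations with a common variable receive different pairs.

*The maps.* For $(e,f)\in T_\tau\cap T_\sigma$, let $[e,f;\tau,\sigma]$ be the position whose row is the copy of $e$ with the color of $\tau$ and whose column is the copy of $f$ with the color of $\sigma$. Define $\Omega$ and $\Phi y$ by two rules:

- If $(e,f)\in T_\tau$ is not assigned to a relation containing $\tau$, include $[e,f;\tau,\tau]$ with value $y_\tau$.
- If $(e,f)$ is assigned to relation (2), include $[e,f;\tau,\sigma]$ and $[e,f;\sigma,\tau]$, both with value $y_\sigma$, for each $\sigma\in J$.

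Variables whose sets $T_\tau$ intersect have different colors, so these positions are all distinct. Let $\pi_0$ read the entries $[o_u,o_v;\tau,\tau]$. Each variable fills a bounded number of positions. This proves statement (1) and the first bound in statement (2).

*The residuals.* For $X$ supported on $\Omega$ and $(e,f)\in T_\tau$, put

$$\mathrm{row}_\tau(e,f)=\sum_\sigma X[e,f;\tau,\sigma],\qquad \mathrm{col}_\tau(e,f)=\sum_\sigma X[e,f;\sigma,\tau].$$

Consider the row of $X$ indexed by a copy of $e$. Each position of $\Omega$ in this row is some $[e,f;\tau,\sigma]$, where $\tau$ has the color of that copy. Take two distinct variables of this color, at $(u,v)$ and $(u',v')$, with $e\in C_u\cap C_{u'}$. Then $u,u'$ are close, so $v,v'$ are not, and $C_v,C_{v'}$ are vertex-disjoint.

The row is therefore a sum of flows on copies of vertex-disjoint cycles. Its net flow at a vertex of $C_v$ is a difference of two consecutive values of $\mathrm{row}_\tau(e,\cdot)$. The same holds for columns. Writing $e^+$ and $f^+$ for the next arcs on $C_u$ and $C_v$, we obtain $\|\mathcal D_1X\|_{\mathrm F}^2=\sum_\tau\delta_\tau^2$, where $\delta_\tau\ge0$ and

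$$\delta_\tau^2=\sum_{(e,f)\in T_\tau}\Big[\big(\mathrm{row}_\tau(e,f^+)-\mathrm{row}_\tau(e,f)\big)^2+\big(\mathrm{col}_\tau(e^+,f)-\mathrm{col}_\tau(e,f)\big)^2\Big]. \tag{7}$$

If $X=\Phi y$, then $\mathrm{row}_\tau$ and $\mathrm{col}_\tau$ equal $y_\tau$, except at the pair of a relation with left side $y_\tau$. There, both equal $y_\tau$ minus the residual of that relation. A cyclic difference operator has norm at most 2, so (7) gives $\|\mathcal D_1\Phi y\|_{\mathrm F}^2\le8\|Ry\|^2$.

Now let $X$ be any matrix supported on $\Omega$, and put $y=\pi_0X$. Pairs containing a marked arc are never assigned. Thus $\mathrm{row}_\tau=\mathrm{col}_\tau$ on these pairs, and both equal $y_\tau$ at $(o_u,o_v)$. By (7), we can move from $\mathrm{row}_\tau(e,f)$ to $\mathrm{row}_\tau(e,o_v)=\mathrm{col}_\tau(e,o_v)$, and then to $y_\tau$, in at most 22 steps of size at most $\delta_\tau$. The symmetric argument applies to $\mathrm{col}_\tau$. Hence

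$$|\mathrm{row}_\tau(e,f)-y_\tau|\le22\delta_\tau,\qquad |\mathrm{col}_\tau(e,f)-y_\tau|\le22\delta_\tau. \tag{8}$$

At the pair $(e,f)$ of relation (2), for each $\sigma\in J$ we have

$$X[e,f;\sigma,\tau]=\mathrm{row}_\sigma(e,f),\qquad X[e,f;\tau,\sigma]=\mathrm{col}_\sigma(e,f). \tag{9}$$

In particular, $\mathrm{row}_\tau(e,f)=\sum_{\sigma\in J}\mathrm{col}_\sigma(e,f)$. By (8), the residual of the relation has absolute value at most $22(\delta_\tau+\sum_{\sigma\in J}\delta_\sigma)$. Squaring and summing gives $\|Ry\|\lesssim\|\mathcal D_1X\|_{\mathrm F}$.

Finally, an entry included by the first rule equals $\mathrm{row}_\tau(e,f)$. If $\mathcal D_1X=0$, this fact, (8), and (9) give $X=\Phi y$. ∎

### 4.2 Sparse matrices as local systems

**Lemma 3** Let $1\le w\le M$. There is a graph $\Gamma$ with $\Theta(\sqrt{M\ell})$ vertices, depending only on $M$ and $w$, with the following property. For every $(M,w)$-matrix $S$, one can compute in $O(M\ell)$ operations a local system on $\Gamma$ with distinguished input variables $x$. Its relations are divided into *defining relations* and *tests*, and:

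(1) for every $x$, the defining relations have a unique solution $y=Ex$, where $E\ge0$;

(2) the residual of the tests at $Ex$ is $Sx$;

(3) if $S$ has degree $s$, then $\|E\|\lesssim s^2\ell$, and $\|Sx\|\lesssim s^2\ell\|Ry\|$ for every $y$ with input part $x$.

For matrices with $w$-bit entries and at most $d$ rows and columns, statements (1) and (2) also hold with $\Gamma$ a path on $O(d\sqrt w)$ vertices.

**Proof** *Modules.* For each listed entry, write $|S_{ij}|=\sum_{t=1}^wb_t2^{-t}$ with $b_t\in\{0,1\}$. Its *module* occupies a private path of sites $z_0,\dots,z_w$, and a variable with subscript $t$ lies at $z_t$. Impose $\eta_w=0$ and, for $1\le t\le w$,

$$\xi_t=\xi_{t-1},\qquad \zeta_t=\eta_t+b_t\xi_t,\qquad \zeta_t=\eta_{t-1}+\eta'_{t-1},\qquad \eta'_{t-1}=\eta_{t-1}.$$

These relations give $\eta_{t-1}=(\eta_t+b_t\xi_t)/2$, so $\eta_0=|S_{ij}|\xi_0$. At $z_0$, place four more variables $p^\pm_{\rm in}$ and $p^\pm_{\rm out}$. If $S_{ij}\ge0$, impose $p^+_{\rm out}=p^+_{\rm in}+\eta_0$ and $p^-_{\rm out}=p^-_{\rm in}$. Otherwise, exchange the two signs.

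A *wire* is a chain of relations $y_\tau=y_\sigma$ along a walk of sites, with one new variable per visit. In the first module of column $j$, the variable $\xi_0$ is the input $x_j$. A wire copies $\xi_0$ from each module to the next module of its column. In the first module of row $i$, impose $p^\pm_{\rm in}=0$. Two wires copy $p^\pm_{\rm out}$ to the variables $p^\pm_{\rm in}$ of the next module of the row.

These are the defining relations. The test of row $i$ is $p^+_{\rm out}=p^-_{\rm out}$ in its last module. Statements (1) and (2) follow by successive substitution. Every variable occurs in at most three relations.

*Layout.* Let $a=\lceil\log_2M\rceil=a_1+a_2$. Let $G_b$ be the undirected de Bruijn graph on $\{0,1\}^b$, without loops. It joins $u_1\cdots u_b$ to $u_2\cdots u_bu'$, and has degree at most 4. Let $\Gamma$ be the disjoint union of two graphs: the Cartesian product of $G_{a_1}$ with the path on $\{-w,\dots,2a\}$, and $G_{a_2}$. Since $w\le M$, the split $a_1+a_2$ can be chosen so that both have $\Theta(\sqrt{M\ell})$ vertices.

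We use the sites whose first coordinate lies in the first graph and whose second lies in the second. Such a site is a pair $(t,z)$ with $-w\le t\le2a$ and $z\in\{0,1\}^{a_1}\times\{0,1\}^{a_2}$. Give each module its own string $z$ and the path $(0,z),(-1,z),\dots,(-w,z)$.

The maps "next module in the column" and "next module in the row" extend to permutations of the strings. Factor such a permutation $\nu$ by Lemma 1. For $0\le t\le a_1$, let $\mathrm{rot}_t$ rotate the first part of a string left by $t$ places. For $a_1\le t\le a$, let it rotate the second part left by $t-a_1$ places. Put $\mathrm{rot}_{2a-t}=\mathrm{rot}_t$ and

$$z^{(t)}=\mathrm{rot}_t\,\nu_t\cdots\nu_1z.$$

Then $z^{(0)}=z$ and $z^{(2a)}=\nu z$. Consecutive strings are equal or differ by one de Bruijn move in one part, because the bit being changed is the bit moved from one end of that part to the other. Route the wire along

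$$(0,z^{(0)}),\ (0,z^{(1)}),\ (1,z^{(1)}),\ (1,z^{(2)}),\ \dots,\ (2a,z^{(2a)}),$$

and then straight back to $(0,\nu z)$. Each map $z\mapsto z^{(t)}$ is a bijection, so one family of wires visits each site at most three times. There are three families, and a module places at most seven variables at a site. Thus each site carries at most 16 variables.

*Stability.* Regard each wire as part of the module that it leaves. A module then has $O(\ell)$ variables and relations. For $y$ with input part $x$, substitution gives

$$y=Ex+NR_{\rm def}y$$

for a matrix $N$, where $R_{\rm def}y$ is the residual of the defining relations.

A unit residual changes one variable by $\pm1$, or a pair $\eta_t,\eta'_t$ by $\pm1/2$, and this change then propagates. Inside a module, the changes of $\xi_t$ and $\eta_t$ are at most 1 in absolute value, and those of $\zeta_t$ are at most 2. The change enters the running sums of any row through at most one module. Hence all entries of $N$ are at most 2 in absolute value.

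A relation in module $(i,j)$ affects only modules whose row has a listed entry in column $j$. A variable in module $(i,j)$ depends only on modules whose column has a listed entry in row $i$. In both cases there are at most $s^2$ such modules. So $N$ has $O(s^2\ell)$ nonzero entries in every row and column, and $\|N\|\lesssim s^2\ell$. The same argument applies to $E$. Since $\|R_{\rm test}\|\le\sqrt2$ and

$$Sx=R_{\rm test}y-R_{\rm test}NR_{\rm def}y,$$

statement (3) follows.

*Dense matrices.* List all entries, put $h=\lceil\sqrt{w+1}\rceil$, and let $\Gamma$ be the path on $dh$ vertices. The sites form a grid, which we divide into $h\times h$ squares. Module $(i,j)$ winds through square $(i,j)$, starting at its upper left corner. The wires run straight between these corners. ∎

**Lemma 4** Let $1\le w\le M$, and let $H=H_{M,w}$ be obtained by applying Lemma 2 to the graph of Lemma 3. For either operator $\mathcal D$ and every $(M,w)$-matrix $S$, there are a set $\Omega$, a map $\pi$ that reads distinct entries in $\Omega$, and a linear map $\Psi$ with nonnegative coefficients such that:

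(1) $\Psi x$ is supported on $\Omega$, and $\pi\Psi x=x$;

(2) $\Psi(\ker S)$ is the set of matrices supported on $\Omega$ with $\mathcal DX=0$;

(3) if $S$ has degree $s$, then for all $x$ and all $X$ supported on $\Omega$,

$$\|\Psi x\|_{\mathrm F}\le\rho\|x\|,\qquad \|\mathcal D\Psi x\|_{\mathrm F}\le\rho\|Sx\|,\qquad \|S\pi X\|\le\rho\|\mathcal DX\|_{\mathrm F}, \tag{10}$$

where $\rho\ge1$ is an absolute constant times $s^2\ell$.

The set $\Omega$ and the map $\pi$ are computed in $O(M\ell)$ operations.

**Proof** For $\mathcal D_1$, let $\Psi=\Phi E$, and let $\pi X$ be the input part of $\pi_0X$. All statements follow by combining Lemmas 2 and 3.

For $\mathcal D_2$, consider $3\times3$ block matrices $Z$ with $X$ in block $(1,1)$, $Y$ in block $(2,3)$, and zeros elsewhere. Then

$$AZA^{\mathrm T}=\begin{bmatrix}X-Y&XH^{\mathrm T}\\ HX&HXH^{\mathrm T}\end{bmatrix}.$$

Use the previous support in both blocks, place $\Psi x$ in both, and let $\pi$ read block $(1,1)$. We have $\mathcal D_2Z=0$ if and only if $Y=X$ and $\mathcal D_1X=0$. Moreover, $\|\mathcal D_1X\|_{\mathrm F}\le\|\mathcal D_2Z\|_{\mathrm F}$ always, and $\|\mathcal D_2Z\|_{\mathrm F}\le(1+\|H\|)\|\mathcal D_1X\|_{\mathrm F}$ when $Y=X$. Since $\|H\|\lesssim1$, the statements carry over. ∎

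### 4.3 A universal cone of optimal size

**Theorem 1** Let $1\le w\le M$. For either operator, the matrix cone $\mathcal K$ of $H_{M,w}$ has

$$n^2=\Theta\big(M(w+\log M)\big).$$

For every $(M,w)$-matrix $S$, one can compute in $O(n^2)$ operations a $0/1$ matrix $W$ and a coordinate projection $\pi$ that maps the face $\{X\in\mathcal K:\langle W,X\rangle=0\}$ linearly and bijectively onto $\mathcal C(S)$.

For matrices $S$ with $w$-bit entries and at most $d$ rows and columns, the same holds with $n^2=O(d^2w)$ and a fixed block tridiagonal incidence matrix whose blocks have bounded size.

**Proof** Let $W$ be the indicator of the complement of $\Omega$ in Lemma 4. The face consists of the nonnegative matrices supported on $\Omega$ with $\mathcal DX=0$. Each of them is $\Psi x$ with $Sx=0$ and $x=\pi X\ge0$. Conversely, $\Psi$ maps $\mathcal C(S)$ into the face, because its coefficients are nonnegative.

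For the last statement, use the path in Lemma 3. Statements (1) and (2) of Lemma 4 follow as before. Ordering the vertices and arcs of the digraph along the path makes $H$ block tridiagonal. ∎

Thus each bit in the description of $S$ costs a bounded number of entries of $X$. Giving up the matrix structure would not improve this.

**Theorem 2** Let $M$ be sufficiently large and $w\ge1$. If a polyhedral cone has a face linearly isomorphic to $\mathcal C(S)$ for every $(M,w)$-matrix $S$, then its number $r$ of facets satisfies $r\gtrsim M(w+\log M)$.

**Proof** Put $v=\lfloor M/9\rfloor$. Choose $v$ distinct four-element sets $J_i\subset\{1,\dots,v\}$ and integers $1\le a_{ij}<2^w$. Consider the cone of all $(x,t)\in\mathbb R^{v+1}$ with

$$0\le x_j\le t\quad(1\le j\le v),\qquad \sum_{j\in J_i}a_{ij}x_j\ge t\quad(1\le i\le v).$$

After slack variables are added, it is $\mathcal C(S)$ for a matrix with $9v$ nonzero entries.

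The point with $t=1$ and all $x_j=1/2$ is interior. Each inequality can be violated alone: start from $t=1$ and all $x_j=1$, and set one $x_j$ to $-2^{-w}$, or one $x_j$ to 2, or all $x_j$ with $j\in J_i$ to zero. Hence the cone has $3v$ facets, and different unordered families of inequalities give different cones. For large $v$, the number of these cones is

$$\binom{\binom v4}{v}(2^w-1)^{4v}\ge(v^3/100)^v(2^w-1)^{4v}.$$

Suppose that an isomorphism between two of the cones preserves each of the $2v$ facets $x_j=0$ and $x_j=t$. It pulls $x_j$ back to $\alpha_jx_j$ and $t-x_j$ back to $\beta_j(t-x_j)$, with positive factors. So it pulls $t$ back to $\beta_jt+(\alpha_j-\beta_j)x_j$ for every $j$. All the factors are therefore equal, and the two cones coincide.

Within an isomorphism class, a member is thus determined by the images of these $2v$ facets in a fixed representative. Each class has at most $(3v)^{2v}$ members, so there are at least $(v/900)^v(2^w-1)^{4v}$ classes. A cone with $r$ facets has at most $2^r$ faces. Taking logarithms completes the proof. ∎

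**Corollary 1** Let $\alpha\ge1$, and fix either operator. Problems (4) with the matrices $H_{M,w}$ can be solved in $\tilde O(n^{2\alpha})$ operations if and only if all problems (3), with $[S,-b]$ an $(M,w)$-matrix and $w$ polylogarithmic in $M$, can be solved in $\tilde O(M^\alpha)$ operations.

**Proof** Apply Theorem 1 to $[S,-b]$. Let $(i_0,j_0)$ be the position read for the last coordinate, and put $B=\pi^{\mathrm T}(c,0)$. Then $\pi$ gives a bijection between the feasible sets that preserves the objective, and $n^2=\tilde O(M)$. Conversely, problem (4) is a linear program with $O(n^2)$ nonzero constraint coefficients, all equal to $\pm1$. ∎

### 4.4 A reduction that preserves strong convexity

An isomorphism of feasible sets says nothing about the speed of gradient methods. For this we use the estimates (10). The matrix-valued problem serves as a preconditioner, and an exact linear penalty enforces the support $\Omega$.

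Let $S$ be a real matrix of size $M$ and degree $s$ with entries in $(-1,1)$, and let $2^{-M}\le\mu\le1$. Put $w=\lceil\log_2(2s/\sqrt\mu)\rceil$, so that $1\le w\le M$ and $\ell=O(\log(M/\mu))$. Truncate the entries of $S$ to $w$ bits to obtain $\tilde S$, and apply Lemma 4 to $\tilde S$. Let $W$ be the indicator of the complement of $\Omega$, and put

$$\gamma=3\rho^2,\qquad \mathcal Q=\mathcal D^{\mathrm T}\mathcal D+\mu I.$$

Let $\Lambda\ge1$ be an absolute constant with $\|\mathcal Q\|\le\Lambda$.

**Algorithm 1** A halving step for problem (5)

1. **Input:** a point $x\ge0$.
2. **Repeat** steps 3–6 for $\lceil2\gamma^2\rceil$ rounds.
3. Compute $g=\nabla f(x)/\gamma$, and choose a gain $\theta\ge2\Lambda\|g\|/\mu$.
4. Let $X^0$ equal $x$ at the positions read by $\pi$, $\theta$ on the rest of $\Omega$, and zero elsewhere.
5. Put $B=\mathcal QX^0-\pi^{\mathrm T}g-\theta W$. Perform a halving step for problem (6) from $X^0$, obtaining $X^1$.
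6. Replace $x$ by $\pi X^1$.
7. **Output:** $x$.

**Theorem 3** Let $S$ have size $M$, degree $s$, and entries in $(-1,1)$, and let $2^{-M}\le\mu\le1$. For either operator, Algorithm 1 performs a halving step for problem (5). It uses $O(s^8\log^4(M/\mu))$ halving steps for problem (6), with the same $\mu$ and with $n^2=O(M\log(M/\mu))$. Each of them requires $O(n^2)$ further operations.

**Proof** Put $q(d)=\|Sd\|^2+\mu\|d\|^2$ and $Q(D)=\langle D,\mathcal QD\rangle$. Since $\|S-\tilde S\|\le s2^{-w}\le\sqrt\mu$, replacing $S$ by $\tilde S$ changes $q$ by a factor of at most 3 in either direction. By (10), for all $d$ and all $D$ supported on $\Omega$,

$$q(\pi D)\le\gamma Q(D),\qquad Q(\Psi d)\le\gamma q(d). \tag{11}$$

Consider one round. Define

$$m(D)=\tfrac12Q(D)+g^{\mathrm T}\pi D,\qquad \mathcal B=\{D\text{ supported on }\Omega:\ x+\pi D\ge0\},$$

and let $m^*\le0$ be the minimum of $m$ on $\mathcal B$. The first inequality in (11) gives

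$$f(x+\pi D)-f(x)\le\gamma\,m(D)\qquad(D\in\mathcal B). \tag{12}$$

Let $x^*$ solve (5), and put $d=x^*-x$ and $t=\gamma^{-2}$. Then $t\Psi d\in\mathcal B$, and the second inequality in (11) gives

$$\gamma m^*\le t\nabla f(x)^{\mathrm T}d+\tfrac12t^2\gamma^2q(d)=-\gamma^{-2}\big(f(x)-f(x^*)\big). \tag{13}$$

We next show that step 5 achieves at least half of the decrease $m^*$. By the choice of $B$, every matrix $D$ satisfies

$$F(X^0+D)-F(X^0)=m(D)+\theta\langle W,D\rangle.$$

Since $Q(D)\ge\mu\|D\|_{\mathrm F}^2$,

$$m(D)\le0\quad\Longrightarrow\quad\|D\|_{\mathrm F}\le2\|g\|/\mu\le\theta/\Lambda. \tag{14}$$

By (14), the minimizer $D^*$ of $m$ on $\mathcal B$ satisfies $X^0+D^*\ge0$. So the optimal value of (6) is at most $F(X^0)+m^*$, and $D'=X^1-X^0$ satisfies

$$m(D')+\theta\langle W,D'\rangle\le m^*/2\le0.$$

Write $D'=D+Z$, where $D$ is supported on $\Omega$ and $Z$ on its complement. Then $D\in\mathcal B$ and $Z\ge0$. In particular, $m(D')\le0$, and (14) gives $\|D\|_{\mathrm F}\le\|D'\|_{\mathrm F}\le\theta/\Lambda$. As $\pi Z=0$,

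$$m(D')\ge m(D)+\langle\mathcal QD,Z\rangle\ge m(D)-\theta\|Z\|_{\mathrm F}\ge m(D)-\theta\langle W,D'\rangle.$$

Therefore $m(D)\le m^*/2$.

The new point $\pi X^1=x+\pi D$ is feasible. By (12) and (13), its optimality gap is at most $1-1/(2\gamma^2)$ times the previous gap. After $\lceil2\gamma^2\rceil$ rounds, the factor is at most $1/\mathrm e$. Finally, $\gamma^2\lesssim s^8\ell^4$, and $\mathcal Q$ is applied in $O(n^2)$ operations because $H$ is sparse. ∎

**Corollary 2** Let $\alpha\ge1$ and $\beta\ge0$, and fix either operator. The following statements are equivalent:

(1) halving steps for problems (6) with the matrices $H_{M,w}$ can be performed in $\tilde O(n^{2\alpha}\mu^{-\beta})$ operations;

(2) halving steps for all problems (5), with $S$ of size $M$, polylogarithmic degree, and entries in $(-1,1)$, can be performed in $\tilde O(M^\alpha\mu^{-\beta})$ operations.

**Proof** Theorem 3 shows that (1) implies (2). If $\mu<2^{-M}$, first increase $M$ to $\lceil\log_2(1/\mu)\rceil$, which is absorbed by $\tilde O$. Conversely, the vectorized form of $F/4$ is an objective of type (5) with size $O(n^2)$, bounded degree, entries $0$ and $\pm1/2$, and parameter $\mu/4$. ∎

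**Remark 1** (Convergence rate) The accelerated projected gradient method gives $(\alpha,\beta)=(1,1/2)$ on both sides. A matrix-valued method with $\alpha=1$ and $\beta<1/2$ would improve on it for every sparse problem in Corollary 2. This applies to distributed methods as well, when the operations of all agents are counted.

**Remark 2** (Complexity) Extending the cubic cost of the unconstrained solver to problem (6), up to logarithmic factors, would mean $(\alpha,\beta)=(3/2,0)$. The substitution $x=x^+-x^-$ shows that problem (5) includes unconstrained ridge regression. Such a method would therefore solve polynomially conditioned linear systems of bounded degree to high accuracy in $\tilde O(M^{3/2})$ operations. Likewise, an $\tilde O(n^3)$ method for problem (4) would solve the linear programs of Corollary 1 in $\tilde O(M^{3/2})$ operations.

**Table 1** Comparison with earlier reductions

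| Reference | Source problem | Fixed operator for each size | Matrix form | Number of variables |
|---|---|---|---|---|
| De Loera and Onn (2006) | Linear programs | ✓ | ✓ | Polynomial |
| Průša and Werner (2015) | Linear programs | × | × | Linear |
| Ding et al. (2022a) | Linear programs | × | × | Nearly linear |
| Kyng and Zhang (2017); Ding et al. (2022b) | Linear systems | × | × | Nearly linear |
| Theorems 1 and 2 | Linear programs | ✓ | ✓ | Linear in the bit length, and optimal |
| Theorem 3 | Problem (5), keeping $\mu$ | ✓ | ✓ | Nearly linear |

## 5 Examples

**Example 1** The addition mechanism of Lemma 2 can be seen on a digraph with two vertices and three arcs in each direction. Its only independent flow equation has coefficients $(1,1,1,-1,-1,-1)$. Restrict $X$ to the form

$$X=\begin{bmatrix}D_1&D_2\\ D_3&T\end{bmatrix},\qquad T=\begin{bmatrix}0&a&b\\ a'&0&0\\ b'&0&0\end{bmatrix},$$

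with $D_1,D_2,D_3$ diagonal. The equations of the first three rows and columns give $D_1=D_2=D_3=\mathrm{diag}(y_0,y_1,y_2)$. The remaining equations give $a=a'=y_1$, $b=b'=y_2$, and $y_0=y_1+y_2$. Longer cycles allow a variable to take part in several such relations.

**Example 2** The selection principle of Xia et al. (2023) requires a penalty function $\mathrm{pen}$ and a gain $c$ with $f(X)+c\,\mathrm{pen}(X)\ge f(PX)$, where $P$ projects onto the feasible set. Lemma 2 shows how large $c$ may have to be.

Let $\Gamma$ be a path on $d$ vertices, and traverse its $d^2$ sites by a path. Along it, impose

$$\eta_t=\eta_{t+1}+\eta'_{t+1},\qquad \eta'_{t+1}=\eta_{t+1}\quad(1\le t<d^2),\qquad \eta_{d^2}=0.$$

The corresponding face $\{X\in\mathcal K:\langle W,X\rangle=0\}$, for $\mathcal D_1$, is $\{0\}$. Take it as the feasible set. Let $f(X)$ be minus the entry that represents $\eta_1$, and put

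$$\mathrm{pen}(X)=\|\mathcal D_1X\|_{\mathrm F}+|\langle W,X\rangle|+\|\min(X,0)\|_{\mathrm F}.$$

The assignment $y$ given by $\eta_t=\eta'_t=2^{1-t}$ violates only the last relation. Hence $f(\Phi y)=-1$ and $\mathrm{pen}(\Phi y)\le\sqrt8\cdot2^{1-d^2}$. Every admissible gain satisfies $c\ge2^{d^2-5/2}$, which is exponential in $n^2$. If either of the two matrix equations is dropped, total unimodularity and the error bound of Hoffman (1952) give a gain polynomial in $n$.

## 6 Conclusions

We have shown that the nonnegative matrices whose rows and columns are circulations in one fixed digraph form a universal cone of optimal size. Linear programming over these cones has the same complexity exponent as general sparse linear programming with short coefficients. The corresponding regularized least squares problems are equivalent, up to logarithmic factors, to general problems of polylogarithmic degree, in both size and strong convexity.

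These are worst-case results with large constants. They leave intact the savings per iteration that the matrix form offers for dense factors. It remains open whether narrower classes, such as separable convolutions, admit faster constrained solvers.
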